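# A short proof of the error bound for symmetric linear eigenvalue complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer, Jelitte and Schönefeld proved that the linear eigenvalue complementarity problem with symmetric matrices $A,B$ and positive definite $B$ has a local Lipschitzian error bound at every solution. We derive their theorem from one scalar identity and Hoffman's bound for linear systems. The identity shows that the residual controls the error in the eigenvalue. The eigenvalue can therefore be held fixed, which leaves a piecewise linear problem. Under the same assumptions, the error bound also holds globally.

*2020 Mathematics Subject Classification.* 15A42, 90C33, 90C31.

*Key words and phrases.* Eigenvalue complementarity problem, Lipschitzian error bound, Rayleigh quotient, Hoffman's bound.

## 1. Introduction

Let $A,B\in\mathbb R^{n\times n}$ and $M(\lambda):=\lambda B-A$. The linear *Eigenvalue Complementarity Problem* (EiCP) asks for a vector $x\neq0$ and a real number $\lambda$ with

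$$x\ge 0,\qquad M(\lambda)x\ge 0,\qquad x^\top M(\lambda)x=0. \tag{1.1}$$

With the componentwise minimum, (1.1) reads $\min\{x,M(\lambda)x\}=0$. Background can be found in [6, 10, 12]. Except in Section 3.3, we assume that **$A$ and $B$ are symmetric and $B$ is positive definite**.

Let $X^*$ be the set of all $x\neq0$ that satisfy (1.1) for some $\lambda$. For $x\neq 0$, put

$$f(x):=\frac{x^\top Ax}{x^\top Bx},\qquad F(x):=\min\{x,M(f(x))x\},$$

and let $F(0):=0$. If $x\ne0$, the equation in (1.1) forces $\lambda=f(x)$. Consequently,

$$F^{-1}(0)=X^*\cup\{0\}=\bigcup_{\lambda\in\mathbb R}\{y\in\mathbb R^n\mid \min\{y,M(\lambda)y\}=0\}. \tag{1.2}$$

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbb B$ for the closed unit ball, and $\operatorname{dist}[x,Z]$ for the distance from $x$ to a set $Z$. Fischer, Jelitte and Schönefeld [3, Corollary 3.18] showed that $F$ provides a *local error bound* at every $x^*\in X^*$. This means that there are $c,\varepsilon>0$ with

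$$c\operatorname{dist}[x,F^{-1}(0)]\le\|F(x)\|\qquad\text{for all }x\in x^*+\varepsilon\mathbb B. \tag{1.3}$$

Strict complementarity is not required, and the eigenvector need not be unique up to scaling. Estimates of this type can replace nonsingularity assumptions in the analysis of Newton-type methods [2].

The proof in [3], which is the only one we know, first characterizes error bounds for ostensibly affine complementarity problems by means of tangent cones and Robinson's theorem on polyhedral multifunctions [11]. It places the EiCP in that class by using the implicit function theorem and the finiteness of the complementary spectrum. It then verifies the tangent cone condition by a second-order analysis of $f$.

Our contribution is a direct proof of (1.3). Of the tools just listed, we keep only the polyhedral one, in the more basic form of Hoffman's bound [4] (Section 2). The rest is replaced by the identity (3.3), from which the theorem follows by one chain of inequalities (Section 3.1). The tangent cone formula of [3, Theorem 3.17] and a global version of (1.3) are then corollaries (Section 3.2). The general criteria of [3], which also cover nonsymmetric and nonlinear $M$, are neither used nor reproved.

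Both steps build on familiar ideas. Applying Hoffman's bound piece by piece is Robinson's argument [11]; see Luo and Tseng [7] for the resulting residual bounds for affine problems. Multiplying a perturbed eigenvalue equation by an exact left eigenvector is classical in matrix perturbation theory [13]. For exact solutions, our relations (3.2) reduce to the orthogonality relations (3.15)–(3.16) of [3]. What shortens the proof is to use these relations at *arbitrary* nearby points, with the residual on the right-hand side.

Among related results, sufficient conditions for error bounds of general complementarity systems are studied in [5]. Quadratic forms on the nonnegative part of the unit sphere are known to have Kurdyka–Łojasiewicz exponent $1/2$, see [9] and [1, Proposition 3.4]. That property estimates function values at feasible points, and its relation to distance estimates, particularly at local minimizers, is examined in [8]. In contrast, (1.3) concerns every solution and allows infeasible $x$.

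## 2. Homogeneous linear complementarity problems

This section recalls the standard estimate that will be applied once the eigenvalue is fixed. The first lemma is the only result that we quote without proof.

**Lemma 2.1** (Hoffman [4])**.** *For any real matrices $C,D$ with $n$ columns, there is $\gamma>0$ such that*

$$\operatorname{dist}\big[x,\{y\mid Cy=0,\ Dy\ge0\}\big]\le\gamma\|Cx\|\qquad\text{whenever }Dx\ge0.$$

**Lemma 2.2** (cf. [11])**.** *For any $N\in\mathbb R^{n\times n}$, there is $\gamma>0$ such that*

$$\operatorname{dist}\big[x,\{y\mid\min\{y,Ny\}=0\}\big]\le\gamma\|\min\{x,Nx\}\|\qquad\text{for all }x\in\mathbb R^n.$$

*Proof.* Prescribing, for each $i$, either $y_i\le (Ny)_i$ or $(Ny)_i\le y_i$ covers $\mathbb R^n$ by finitely many cones of the form $\{y\mid Dy\ge0\}$. On each cone, $\min\{y,Ny\}$ equals $Cy$ for a fixed matrix $C$, so that

$$\{y\mid Cy=0,\ Dy\ge 0\}\subset\{y\mid\min\{y,Ny\}=0\}.$$

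Apply Lemma 2.1 to a cone containing $x$, and let $\gamma$ be the largest of the finitely many constants. □

## 3. Symmetric linear eigenvalue complementarity problems

We prove (1.3) in the first subsection. The other two contain consequences and comments on the hypotheses, and are not needed for the proof.

### 3.1. Local error bounds

**Lemma 3.1.** *Suppose that $(x^*,\lambda^*)$ solves the EiCP. Then there is $\kappa>0$ such that, for all $(x,\lambda)$ near $(x^*,\lambda^*)$,*

$$|\lambda-\lambda^*|\le\kappa\,\|\min\{x,M(\lambda)x\}\|. \tag{3.1}$$

*Proof.* Put $w^*:=M(\lambda^*)x^*$, $w:=M(\lambda)x$ and $r:=\min\{x,w\}$, where $(x,\lambda)$ is sufficiently close to $(x^*,\lambda^*)$. If $x_i^*>0$, then $w_i^*=0$, so continuity gives $w_i<x_i$ and hence $r_i=w_i$. Likewise, $w_i^*>0$ implies $r_i=x_i$. Since $x^*,w^*\ge0$, it follows that

$$(x^*)^\top w=(x^*)^\top r\qquad\text{and}\qquad (w^*)^\top x=(w^*)^\top r. \tag{3.2}$$

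Now multiply $(\lambda-\lambda^*)Bx=w-M(\lambda^*)x$ by $(x^*)^\top$. The symmetry of $M(\lambda^*)$ and (3.2) yield

$$(\lambda-\lambda^*)\,(x^*)^\top Bx=(x^*)^\top w-(w^*)^\top x=(x^*-w^*)^\top r. \tag{3.3}$$

As $\beta:=(x^*)^\top Bx^*\neq0$, we have $|(x^*)^\top Bx|\ge|\beta|/2$ for $x$ near $x^*$. Thus (3.1) holds with $\kappa:=2\|x^*-w^*\|/|\beta|$. □

**Theorem 3.2** ([3, Corollary 3.18])**.** *Suppose that $A$ and $B$ are symmetric and $B$ is positive definite. Then $F$ provides a local error bound at every $x^*\in X^*$.*

*Proof.* Let $\lambda^*:=f(x^*)$, so that $(x^*,\lambda^*)$ solves the EiCP. Since $f$ is continuous at $x^*$, Lemma 3.1 with $\lambda=f(x)$ gives some $\varepsilon\in(0,\|x^*\|)$ such that

$$|f(x)-\lambda^*|\le\kappa\|F(x)\|\qquad\text{for all }x\in x^*+\varepsilon\mathbb B. \tag{3.4}$$

Take $\gamma$ from Lemma 2.2 for $N:=M(\lambda^*)$. For all $x\in x^*+\varepsilon\mathbb B$,

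$$\begin{aligned}
\operatorname{dist}[x,F^{-1}(0)]
&\le\gamma\,\|\min\{x,M(\lambda^*)x\}\|\\
&\le\gamma\,\big(\|F(x)\|+|f(x)-\lambda^*|\,\|Bx\|\big)\\
&\le\gamma\,\big(1+2\kappa\|B\|\,\|x^*\|\big)\,\|F(x)\|.
\end{aligned}$$

The first inequality uses Lemma 2.2 and (1.2). The second uses $|\min\{a,b\}-\min\{a,b'\}|\le|b-b'|$ in each component. The third uses (3.4) and $\|x\|\le2\|x^*\|$. This proves (1.3). □

### 3.2. Consequences

If $x^*\in X^*$, then $tx^*\in X^*$ for all $t>0$. Hence $0$ lies in the closure of $X^*$, and the distance in (1.3) equals $\operatorname{dist}[x,X^*]$. Following [3], consider the cones

$$\begin{aligned}
T_{X^*}(x^*)&:=\{d\mid\exists\, t_k\downarrow0,\ d^k\to d:\ x^*+t_kd^k\in X^*\text{ for all }k\},\\
\mathfrak DF(x^*)&:=\{d\mid\exists\, t_k\downarrow0,\ d^k\to d:\ \|F(x^*+t_kd^k)\|=o(t_k)\}.
\end{aligned}$$

In [3], their equality is the main step towards the error bound. Here it follows from the bound by the usual argument (cf. [3, Lemma 2.5]).

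**Corollary 3.3** ([3, Theorem 3.17])**.** *Under the assumptions of Theorem 3.2, $T_{X^*}(x^*)=\mathfrak DF(x^*)$ for every $x^*\in X^*$.*

*Proof.* The inclusion "$\subset$" holds because $F$ vanishes on $X^*$. Conversely, let $d\in\mathfrak DF(x^*)$, with sequences $(t_k)$ and $(d^k)$ as above. Theorem 3.2 provides $y^k\in X^*$ with $\|y^k-x^*-t_kd^k\|=o(t_k)$. Then $(y^k-x^*)/t_k\to d$, and so $d\in T_{X^*}(x^*)$. □

**Corollary 3.4.** *Under the assumptions of Theorem 3.2, there is $c>0$ such that*

$$c\operatorname{dist}[x,F^{-1}(0)]\le\|F(x)\|\qquad\text{for all }x\in\mathbb R^n.$$

*Proof.* Every unit vector $z$ has a neighborhood on which the inequality holds with some $c>0$. If $F(z)=0$, this is Theorem 3.2. Otherwise, it follows from the continuity of $F$ at $z$ and $\operatorname{dist}[x,F^{-1}(0)]\le\|x\|$. By compactness, one constant works on the whole unit sphere. Since $F(tx)=tF(x)$ for $t\ge0$, both sides of the inequality are positively homogeneous of degree one, so it extends to $\mathbb R^n$. □

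### 3.3. The role of the assumptions

**Remark 3.5.** Lemma 3.1 uses positive definiteness only through $(x^*)^\top Bx^*\ne0$. Let $A,B$ be any symmetric matrices and let $(x^*,\lambda^*)$ be a solution with this property. The estimates in the proof of Theorem 3.2, with $\lambda$ in place of $f(x)$, then give a constant $L>0$ such that

$$|\lambda-\lambda^*|+\operatorname{dist}\big[x,\{y\mid\min\{y,M(\lambda^*)y\}=0\}\big]\le L\,\|\min\{x,M(\lambda)x\}\|$$

for all $(x,\lambda)$ near $(x^*,\lambda^*)$. □

Symmetry enters only in (3.3), whereas Lemma 2.2 holds for every matrix. A Jordan block shows that Theorem 3.2 can fail without symmetry.

**Example 3.6.** Let $B$ be the $2\times2$ identity matrix and $A:=\begin{pmatrix}0&1\\0&0\end{pmatrix}$, so that $M(\lambda)x=(\lambda x_1-x_2,\ \lambda x_2)^\top$. A solution with $x_2>0$ would have $\lambda=0$ and then $-x_2\ge0$, which is impossible. Hence $F^{-1}(0)=[0,\infty)\times\{0\}$. For $x=(1,t)^\top$ with $t>0$, we obtain

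$$f(x)=\frac{t}{1+t^2},\qquad F(x)=\frac{1}{1+t^2}\begin{pmatrix}-t^3\\ t^2\end{pmatrix}.$$

Thus $\|F(x)\|\le t^2$, while $\operatorname{dist}[x,F^{-1}(0)]=t$. Therefore (1.3) fails at $x^*=(1,0)^\top$. □

## References

[1] Y. Chen, S. Pan and A. Qi, *Explicit KL exponents for PLQ functions on the sphere*, preprint, arXiv:2611.32392, 2026.

[2] F. Facchinei, A. Fischer and M. Herrich, *A family of Newton methods for nonsmooth constrained systems with nonisolated solutions*, Math. Methods Oper. Res. **77** (2013), 433–443.

[3] A. Fischer, M. Jelitte and K. Schönefeld, *A local analysis for eigenvalue complementarity problems*, Pure Appl. Funct. Anal. **6** (2021), 1191–1210.

[4] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards **49** (1952), 263–265.

[5] M. Jelitte, *Sufficient conditions for Lipschitzian error bounds for complementarity systems*, preprint, Optimization Online, 2023.

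[6] J. J. Júdice, H. D. Sherali and I. M. Ribeiro, *The eigenvalue complementarity problem*, Comput. Optim. Appl. **37** (2007), 139–156.

[7] Z.-Q. Luo and P. Tseng, *Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem*, SIAM J. Optim. **2** (1992), 43–54.

[8] S. Pan and Y. Liu, *Subregularity of subdifferential mappings relative to the critical set and KL property of exponent 1/2*, preprint, arXiv:1812.00558, 2018.

[9] S. Pan, Y. Wu and S. Bi, *KL property of exponent 1/2 of quadratic functions under nonnegative zero-norm constraints and applications*, preprint, arXiv:1904.03784, 2019.

[10] M. Queiroz, J. Júdice and C. Humes Jr., *The symmetric eigenvalue complementarity problem*, Math. Comp. **73** (2004), 1849–1863.

[11] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Program. Study **14** (1981), 206–214.

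[12] A. Seeger, *Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions*, Linear Algebra Appl. **292** (1999), 1–14.

[13] J. H. Wilkinson, *The Algebraic Eigenvalue Problem*, Clarendon Press, Oxford, 1965.
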